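# Confidence Intervals for Disparate Impact on the Training Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the Delta-method interval for the disparate impact of a logit classifier may be computed on the same $n$ observations that were used to fit its $d$ coefficients. It keeps its level for $d=o(\sqrt n)$ in general. It does so for $d=o(n^{3/4})$, without any correction, when the model is calibrated within each group on the decision boundary. Both exponents are sharp, and we give the limiting coverage at the transitions. Removing the protected variable from the model can lower the threshold from $n^{3/4}$ to $\sqrt n$.

**Keywords:** Test, Fair Learning, Overfitting

## 1 Introduction

Besse, del Barrio, Gordaliza and Loubes [4] argued that a fairness index should be reported with a confidence interval, and derived such intervals by the Delta method. They applied them, in particular, to logit models fitted with and without the protected variable. Their theorems treat the classifier as given, as do later auditing methods, see for instance [5] and [9]. This calls for a held-out sample, which is costly when the minority is small. It is therefore natural to ask whether a classifier can be audited on its own training sample. Overfitting inflates apparent accuracy, but disparate impact does not involve the labels, so even the direction of the effect is unclear.

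Existing results do not settle this question. For fixed $d$, a Donsker argument justifies the interval [15, Lemma 19.24]. Uniform generalization bounds for fairness criteria, such as those of [17], have order $\sqrt{d/n}$, which exceeds the width of the interval once $d$ grows. Efron [7] studied the optimism, of order $d/n$, of the apparent error of a logit rule. The closest phenomenon is due to Mammen [10], who showed that the empirical law of regression residuals can be dominated by a bias when $d^2/n\to\infty$. Valid intervals for prediction error are obtained by cross-validation in [2], and from a single logistic fit in growing dimension, with an approximate leave-one-out correction, in [11].

We obtain the asymptotic law of the *uncorrected* indexes in growing dimension. The covariates need not be Gaussian and the model may be misspecified. The leading bias of the disparate impact is governed by the success rates of the individuals on the decision boundary, which are the quantities compared in Becker's outcome test for discrimination [3]. When these rates equal $1/2$ in both groups, the leading bias cancels and the interval remains valid far beyond $d=\sqrt n$. The conditional accuracy indexes do not benefit from this cancellation.

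## 2 Quantifying unfair treatment by a fitted classifier

Let $W_i=(Z_i,S_i,Y_i)$, $i\le n$, be independent copies of $(Z,S,Y)$, whose law may depend on $n$. Here $Y\in\{0,1\}$ is the label, $S\in\{0,1\}$ is the protected variable, $S=0$ is the minority, and $\pi_s=\mathbb P(S=s)$. The vector of regressors $Z\in\mathbb R^d$ has first coordinate $1$ and may or may not contain $S$.

Put $\Lambda(t)=1/(1+e^{-t})$ and $g_\theta(z)=\mathbf 1\{\theta^Tz>0\}$. The logit estimator $\hat\theta$ minimizes
$$\sum_i\big[\log(1+e^{\theta^TZ_i})-Y_i\theta^TZ_i\big].$$
Let $\theta^*$ minimize the expectation of this loss, and let $V=\theta^{*T}Z$. Define
$$Q_{sy}(\theta)=\mathbb P(\theta^TZ>0,\,Y=y\mid S=s),\qquad a_s=Q_{s0}+Q_{s1}.$$
We consider the three ratios estimated in [4].

- The disparate impact is $DI(\theta)=a_0/a_1$.
- The ratio of true positive rates is $CA_1(\theta)=t_0/t_1$, where $t_s=Q_{s1}/\mathbb P(Y=1\mid S=s)$.
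- The ratio of positive predictive values is $CU_1(\theta)=u_0/u_1$, where $u_s=Q_{s1}/a_s$.

The targets are their values at $\hat\theta$, which describe the classifier that will be deployed. Their empirical versions $T_n$, $R_n$, $U_n$ are computed from the training triples $(g_{\hat\theta}(Z_i),S_i,Y_i)$.

Throughout, $d=o(n/\log^2n)$, and the following assumptions hold with a constant $K$ independent of $n$.

**(A1)** $K^{-1}I\preceq\mathbb EZZ^T\preceq KI$. For every convex 1-Lipschitz function $\psi$ and every $t>0$,
$$\mathbb P\big(|\psi(Z)-\mathbb E[\psi(Z)\mid S]|\ge t\mid S\big)\le2e^{-t^2/K^2}.$$

**(A2)** $\theta^*$ exists, $|\theta^*|\le K$, and each of the eight values of $(g_{\theta^*}(Z),S,Y)$ has probability at least $1/K$.

**(A3)** On the ball $|\theta-\theta^*|\le1/K$, the $Q_{sy}$ are $C^4$, with derivatives of orders one to four bounded by $K$ as multilinear forms.

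The concentration in (A1) holds for Gaussian vectors with bounded covariance and for vectors with independent bounded coordinates.

For (A3), one smooth regressor is enough. Write $Z=(Z^\circ,Z^{(d)})$ and suppose that $\theta^*_d$ is bounded below by a positive constant. Suppose also that $\mathbb P(Z^{(d)}\in dt,Y=y\mid Z^\circ,S=s)$ has a density with uniformly bounded $C^3$ norm in $t$. If $F_{sy}(Z^\circ,x)$ is its integral over $(x,\infty)$, then
$$Q_{sy}(\theta)=\mathbb E\big[F_{sy}(Z^\circ,-\theta^{\circ T}Z^\circ/\theta_d)\mid S=s\big].$$
Differentiation produces bounded factors and products of at most four linear forms in $Z$. Their moments are bounded by (A1) and (A2), so (A3) holds after enlarging $K$.

Two quantities will govern the results. The first is the normalized leverage of group $s$,
$$\lambda_s=\frac1d\operatorname{tr}(\Sigma_sH^{-1}),\qquad\text{where }\ \Sigma_s=\mathbb E[ZZ^T\mid S=s],\quad H=\mathbb E[\Lambda'(V)ZZ^T].$$
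The second is its calibration gap on the boundary,
$$G_s(\theta)=\tfrac12\,\partial_1(Q_{s1}-Q_{s0})(\theta),$$
where $\partial_1$ differentiates in the intercept. If $f_s$ is the density of $V$ near $0$ in group $s$, then
$$G_s(\theta^*)=f_s(0)\big[\mathbb P(Y=1\mid V=0,S=s)-\tfrac12\big].$$
From now on, functions written without an argument are evaluated at $\theta^*$.

## 3 Testing on the training sample and confidence intervals

Each observation pulls its own fitted score towards its own label. On the boundary, the pull is about $+\lambda_sd/(2n)$ for a success and $-\lambda_sd/(2n)$ for a failure. These two movements add up in the apparent accuracy, whereas they offset each other in a selection rate.

The variance obtained in [4] for a given classifier can be written
$$\sigma^2=DI^2\sum_{s=0}^1\frac{1-a_s}{\pi_sa_s}.$$
Let $\hat\sigma$ be its plug-in estimate on the training sample, and let $z=\Phi^{-1}(1-\alpha/2)$. The interval under study is $I_n=[T_n\pm z\hat\sigma/\sqrt n]$. We write
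$$\Gamma(\delta)=\Phi(z-\delta)-\Phi(-z-\delta),$$
and $\zeta_n$ denotes a sequence converging in law to $N(0,1)$, which may change between statements.

**Theorem 3.1 (Asymptotic behavior of the training-sample disparate impact).** *Set*
$$B=DI\Big(\frac{\lambda_0G_0}{a_0}-\frac{\lambda_1G_1}{a_1}\Big).$$
*Then $B=O(1)$, $\hat\sigma/\sigma\to1$ in probability, and*
$$T_n-DI(\hat\theta)=\frac{\sigma\zeta_n}{\sqrt n}+B\,\frac dn+O_P\Big(\frac{d^2}{n^2}\Big).$$
*In particular, if $d=o(n^{3/4})$,*
$$\mathbb P\big(DI(\hat\theta)\in I_n\big)=\Gamma\Big(\frac{Bd}{\sigma\sqrt n}\Big)+o(1).$$

In this range, the coverage therefore tends to $1-\alpha$ if and only if $Bd/\sqrt n\to0$. Under that condition, the one-sided test of $DI(\hat\theta)\le\beta$ makes a false rejection with probability at most $\alpha+o(1)$. The condition always holds when $d=o(\sqrt n)$. It holds on the whole range when $G_0=G_1=0$.

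A correct model for the pooled population does not ensure this. If $\mathbb P(Y=1\mid Z)=\Lambda(V)$, we only get $\pi_0G_0+\pi_1G_1=0$, and then $B$ has the sign of $G_0$. The training sample overstates $DI$ when borderline members of the minority succeed more often than borderline members of the majority. This is exactly the case in which the outcome test indicates discrimination against the minority.

When the model is correct within each group, we can identify the next term. Let
$$b=-\frac1{2d}H^{-1}\,\mathbb E\big[\Lambda''(V)(Z^TH^{-1}Z)Z\big].$$
The vector $(d/n)b$ is the population form of the classical bias of the logit estimator [6].

**Theorem 3.2 (Second-order behavior under a correct model).** *Suppose that $\mathbb P(Y=1\mid Z,S)=\Lambda(V)$. Set*
$$m_s=\frac{\lambda_s^2}{8}\,\partial_1^2a_s+\lambda_s\Big(b^T\nabla G_s+\frac{\operatorname{tr}(H^{-1}\nabla^2G_s)}{2d}\Big),\qquad B_2=DI\Big(\frac{m_0}{a_0}-\frac{m_1}{a_1}\Big).$$
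*Then $B=0$, $B_2=O(1)$, and*
$$T_n-DI(\hat\theta)=\frac{\sigma\zeta_n}{\sqrt n}+\big(B_2+o_P(1)\big)\frac{d^2}{n^2}.$$
*In particular, if $d=O(n^{3/4})$, the coverage of $I_n$ is $\Gamma\big(B_2d^2/(\sigma n^{3/2})\big)+o(1)$.*

The other two indexes count true positives, for which the pull acts in one direction only.

**Theorem 3.3 (Conditional accuracy indexes).** *Set*
$$A=\frac12\Big(\frac{\lambda_0\,\partial_1Q_{01}}{Q_{01}}-\frac{\lambda_1\,\partial_1Q_{11}}{Q_{11}}\Big),\quad \sigma_A^2=CA_1^2\sum_s\frac{1-t_s}{\pi_sQ_{s1}},\quad \sigma_U^2=CU_1^2\sum_s\frac{1-u_s}{\pi_sQ_{s1}}.$$
*Whether or not the model is correct, the plug-in variance estimates are consistent and*
$$R_n-CA_1(\hat\theta)=\frac{\sigma_A\zeta_n}{\sqrt n}+CA_1\cdot A\,\frac dn+O_P\Big(\frac{d^2}{n^2}\Big),$$
$$U_n-CU_1(\hat\theta)=\frac{\sigma_U\zeta_n}{\sqrt n}+CU_1\cdot\Big(A-\frac B{DI}\Big)\frac dn+O_P\Big(\frac{d^2}{n^2}\Big).$$

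The proofs are in the Appendix. They also show that the usual remedy applies: with leave-one-out decisions, all three intervals have asymptotic level $1-\alpha$ for $d=o(n/\log^2n)$.

## 4 Using the intervals with and without the protected variable

A single family of populations shows that the thresholds are sharp. Let $\varepsilon=2S-1$ be a fair sign, and let $N$ be an independent standard Gaussian vector of growing dimension. For fixed $\gamma>0$ and $\mu\ge0$, put
$$X=N+\mu\varepsilon e_1,\qquad \mathbb P(Y=1\mid X,S)=\Lambda\big(\gamma(N_1+\varepsilon)\big).$$
As in the experiments of [4], we compare the *blind* fit, $Z=(1,X)$, with the *aware* fit, $Z=(1,S,X)$.

**Proposition 4.1 (Sharpness).** *Both fits satisfy (A1)–(A3). In what follows, the positions of the intervals hold with probability tending to one.*

1. *For the blind fit with $\mu\ne1$, $B$ has a nonzero limit with the sign of $\mu-1$. If $d/\sqrt n\to\infty$, then $I_n$ lies entirely below $DI(\hat\theta)$ when $\mu<1$, and entirely above it when $\mu>1$.*
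2. *For the aware fit, $I_n$ has asymptotic level $1-\alpha$ if $d=o(n^{3/4})$. For every sufficiently small $\gamma$, $B_2$ has a negative limit, and $I_n$ lies entirely below $DI(\hat\theta)$ if $d/n^{3/4}\to\infty$.*
3. *For the aware fit, $A$ has a positive limit. If $d/\sqrt n\to\infty$, the intervals for $CA_1$ and $CU_1$ lie entirely above their targets.*

Take for instance $d\asymp n^{2/3}$ and $\mu\neq1$. The interval for the aware classifier has the right level, but deleting the single column $S$ sends its coverage to zero.

Both kinds of error occur. When $\mu=0$, $X$ is independent of $S$, so the blind classifier satisfies statistical parity exactly, and the audit still rejects parity. When $\mu>1$, the blind classifier disfavors the minority, and the audit certifies a level of fairness that it does not have.

## 5 Conclusions

A logit classifier can be audited for disparate impact on its training sample up to $d=o(n^{3/4})$, provided it is calibrated within each group on its boundary. Otherwise the guarantee stops at $d=o(\sqrt n)$, as it does for the conditional accuracy indexes. Omitting the protected variable can destroy this calibration, and with it the validity of the audit. These results are asymptotic and concern the unpenalized logit model. They do not cover random forests or dimensions proportional to $n$.

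## 6 Appendix

Put
$$L=\log n,\qquad k=\max(d,L^2),\qquad \kappa=k/n,\qquad \rho=\sqrt k/n,\qquad \Delta=\hat\theta-\theta^*.$$
Then $L^2\kappa=nL^2\rho^2\to0$. The constants $c,C>0$ depend only on $K$. We write $P_n$ for the empirical mean and $P$ for the mean over a new observation. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. The bounds below are uniform in the indices, so polynomially many of them can be combined.

By (A1) and (A2), $\Sigma_s\preceq CI$ and all unit linear forms in $Z$ have sub-Gaussian norm at most $C$. Let $\omega=\omega(W)$ satisfy $|\omega|\le M$. Bernstein's inequality and a $1/4$-net of the sphere [16, Chapters 2 and 4] give, w.o.p.,
$$|(P_n-P)\omega Z|+\|(P_n-P)\omega ZZ^T\|\le CM\sqrt\kappa,\qquad \max_i|Z_i|\le C\sqrt k. \tag{6.1}$$
In particular $P_nZZ^T\preceq CI$.

We also use Adamczak's inequality [1, Theorem 2.3]: a centered vector $\tilde Z$ with the concentration property in (A1) satisfies
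$$\mathbb P\big(|\tilde Z^TM\tilde Z-\mathbb E\tilde Z^TM\tilde Z|\ge t\big)\le2\exp\big(-c\min(t^2/\|M\|_F^2,\;t/\|M\|)\big).$$
Apply it conditionally on $S_i$, and use sub-Gaussianity for the linear terms. For a vector $v$ and a matrix $M$ independent of $W_i$, we get w.o.p.
$$|v^TZ_i|\le L|v|,\qquad |Z_i^TMZ_i-\operatorname{tr}(\Sigma_{S_i}M)|\le CL\sqrt k\,\|M\|. \tag{6.2}$$

For a set $J$ of at most two indices, let $\hat\theta_{-J}$ be the fit without these observations, and put
$$H_{-J}(\theta)=\frac1n\sum_{i\notin J}\Lambda'(\theta^TZ_i)Z_iZ_i^T,\qquad \hat H_{-J}=H_{-J}(\hat\theta_{-J}),\qquad h_{s,-J}=\frac1n\operatorname{tr}(\Sigma_s\hat H_{-J}^{-1}).$$
For $J=\emptyset$ we write $H_n(\theta)$, $\hat H$ and $h_s$. Undefined quantities are set to zero.

The first lemma is a quantitative form of the deletion approximation of [12], which was developed in high dimension in [8] and [14].

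**Lemma 6.1.** *We have $cI\preceq H\preceq CI$. The following hold w.o.p.*

1. *For $|J|\le2$, we have $cI\preceq H_{-J}(\theta)\preceq CI$ on $|\theta|\le K+1$, $\ |\hat\theta_{-J}-\theta^*|\le C\sqrt\kappa$, and $0<h_{s,-J}\le C\kappa$.*
2. *For $|J|\le1$ and $J'=J\cup\{i\}$, we have $|\hat\theta_{-J}-\hat\theta_{-J'}|+|h_{s,-J}-h_{s,-J'}|\le C\rho$.*
3. *For every $i$, we have $|\Delta^TZ_i|\le CL\sqrt\kappa$ and*
$$\hat\theta^TZ_i=\hat\theta_{-i}^TZ_i+h_{S_i,-i}\big(Y_i-\Lambda(\hat\theta^TZ_i)\big)+O(L\rho). \tag{6.3}$$

*Proof.* By the Paley–Zygmund and Chebyshev inequalities, there are constants $p,M>0$ such that all the sets
$$\{x:(u^Tx)^2\ge1/(2K),\ |\theta^Tx|\le M\},\qquad |u|=1,\ |\theta|\le K+1,$$
have probability at least $2p$. Each is built from four half-spaces, so their shatter coefficient is $e^{O(d\log n)}=e^{o(n)}$. By the Vapnik–Chervonenkis inequality, w.o.p. they all have empirical mass at least $p$. This gives the lower bounds on $H$ and $H_{-J}$. The upper bounds follow from (A1) and (6.1).

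The score $\xi=P_n[(Y-\Lambda(V))Z]$ is centered, so $|\xi|\le C\sqrt\kappa$ by (6.1). Deleting $J$ changes it by $O(\rho)$. Strong convexity on the unit ball around $\theta^*$ then gives existence, uniqueness and the bound on $\hat\theta_{-J}$. The bound on $h_{s,-J}$ follows, which proves 1.

We prove 2 for $J=\emptyset$, the other case being identical. Put
$$r_i=Y_i-\Lambda(\hat\theta^TZ_i),\qquad \delta=\frac{r_i}{n}\hat H_{-i}^{-1}Z_i,\qquad F(\theta)=\frac1n\sum_{j\ne i}(\Lambda(\theta^TZ_j)-Y_j)Z_j.$$
Then $F(\hat\theta_{-i})=0$, $F(\hat\theta)=r_iZ_i/n$ and $|\delta|\le C\rho$. For $j\ne i$, the vector $\hat H_{-i}^{-1}Z_j$ is independent of $W_i$. Since $|r_i|\le1$, (6.2) gives $|Z_j^T\delta|\le CL\rho$. Taylor's formula and $P_nZZ^T\preceq CI$ yield
$$|F(\hat\theta_{-i}+\delta)-F(\hat\theta)|\le C\Big(\frac1n\sum_{j\ne i}(Z_j^T\delta)^4\Big)^{1/2}\le CL\rho^2.$$
By strong convexity, $|\hat\theta-\hat\theta_{-i}-\delta|\le CL\rho^2$. Hence $|\hat\theta-\hat\theta_{-i}|\le C\rho$, and
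$$Z_j^T(\hat\theta-\hat\theta_{-i})=Z_j^T\delta+O(L\rho\kappa)\quad\text{for all }j. \tag{6.4}$$
Thus $\hat H-\hat H_{-i}$ is the sum of a rank-one matrix of norm $O(\kappa)$ and a matrix of norm $O(L\rho)$. Its nuclear norm is $O(\kappa+dL\rho)$, so
$$|h_s-h_{s,-i}|\le C(\kappa/n+\kappa L\rho)\le C\rho.$$

Finally, (6.3) follows from (6.4) with $j=i$ and (6.2) with $M=\hat H_{-i}^{-1}$. Combining it with (6.2) for $v=\hat\theta_{-i}-\theta^*$ bounds $\Delta^TZ_i$. ∎

The next lemma says that the training sample behaves like a new sample classified with an intercept that depends on the label. Let $\hat q_{sy}(\theta)$ be the empirical version of $Q_{sy}(\theta)$. Bounding covariances by deleting two observations is a classical device, see [13].

**Lemma 6.2.** *For $s,y\in\{0,1\}$,*
$$\hat q_{sy}(\hat\theta)=Q_{sy}\big(\hat\theta+(y-\tfrac12)h_se_1\big)+\big[\hat q_{sy}(\theta^*)-Q_{sy}(\theta^*)\big]+o_P(n^{-1/2}).$$

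*Proof.* Put $\vartheta_{-J}=\hat\theta_{-J}+(y-\frac12)h_{s,-J}e_1$, written $\vartheta$ when $J=\emptyset$. Replace it by $\theta^*$ whenever $|\vartheta_{-J}-\theta^*|>C\sqrt\kappa$. This changes nothing w.o.p., and $\vartheta_{-J}$ remains independent of the observations in $J$. Varying the intercept in (A3) gives
$$\mathbb P(|\theta^TZ|\le t)\le Ct\qquad\text{for }|\theta-\theta^*|\le1/(2K),\ t>0. \tag{6.5}$$

If $S_i=s$ and $Y_i=y$, equation (6.3) reads
$$\hat\theta^TZ_i+h_{s,-i}\big(\Lambda(\hat\theta^TZ_i)-\tfrac12\big)=\vartheta_{-i}^TZ_i+O(L\rho).$$
The left side has the sign of $\hat\theta^TZ_i$. So $g_{\hat\theta}(Z_i)=g_{\vartheta_{-i}}(Z_i)$ unless $|\vartheta_{-i}^TZ_i|\le CL\rho$. By (6.5), the expected fraction of such indices is $O(L\rho)=o(n^{-1/2})$.

Now set
$$\psi_\theta(W)=\mathbf 1\{S=s,Y=y\}(g_\theta-g_{\theta^*})(Z),\qquad \bar\psi_\theta=\psi_\theta-P\psi_\theta,$$
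$$\chi_i=\bar\psi_{\vartheta_{-i}}(W_i),\qquad \chi_{ij}=\bar\psi_{\vartheta_{-ij}}(W_i).$$
By (6.2) and (6.5),
$$\mathbb E\chi_i^2\le\mathbb P(|V|\le CL\sqrt\kappa)+o(1)=o(1).$$
Both $\chi_j$ and $\chi_{ji}$ are centered given all observations but $W_j$, and $\chi_{ij}$ does not depend on $W_j$. The same holds with $i$ and $j$ exchanged. Therefore, for $i\ne j$,
$$\mathbb E\chi_i\chi_j=\mathbb E(\chi_i-\chi_{ij})(\chi_j-\chi_{ji}).$$
The vector $\vartheta_{-i}-\vartheta_{-ij}$ is independent of $W_i$, and w.o.p. its norm is at most $C\rho$. By (6.2) and (A3), w.o.p.
$$|\chi_i-\chi_{ij}|\le\mathbf 1\{|\vartheta_{-ij}^TZ_i|\le CL\rho\}+C\rho.$$
Given the other $n-2$ observations, this majorant and its analogue for $j$ are independent, with means $O(L\rho)$ by (6.5). All the variables are bounded, so
$$|\mathbb E\chi_i\chi_j|\le CL^2\rho^2+O(n^{-2})=o(1/n).$$
Hence $n^{-1}\sum_i\chi_i=o_P(n^{-1/2})$. Moreover, w.o.p. $P\psi_{\vartheta_{-i}}=P\psi_\vartheta+O(\rho)$ for all $i$. We have proved
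$$P_n\psi_{\hat\theta}=\pi_s\big[Q_{sy}(\vartheta)-Q_{sy}(\theta^*)\big]+o_P(n^{-1/2}).$$
Divide by the empirical frequency of group $s$, which is $\pi_s+O_P(n^{-1/2})$. The claim follows because the bracket is $o(1)$. ∎

**Lemma 6.3.** *For deterministic $u$ with $|u|\le C$,*
$$u^T\Delta=O_P(\kappa+n^{-1/2}),\qquad h_s=\lambda_s\frac dn+O_P(\kappa^2+\kappa n^{-1/2}). \tag{6.6}$$
*Under the assumption of Theorem 3.2, for deterministic symmetric $M$ with $\|M\|\le C$,*
$$\Delta^TM\Delta=\frac{\operatorname{tr}(MH^{-1})}n+o_P(\kappa),\qquad u^T\Delta=\frac dn\,u^Tb+o_P(\kappa)+O_P(n^{-1/2}). \tag{6.7}$$

*Proof.* Let $w=H^{-1}u$ and $E_1=H_n(\theta^*)-H$, so that $\|E_1\|\le C\sqrt\kappa$ w.o.p. Expanding the likelihood equation gives
$$u^T\Delta=w^T\xi-w^TE_1\Delta-\tfrac12P_n\big[\Lambda''(\tilde V)(w^TZ)(\Delta^TZ)^2\big],$$
where $\max_i|\tilde V_i-V_i|\le CL\sqrt\kappa\to0$.

Apply (6.1) to the weights $|w^TZ|$ and $\Lambda''(V)w^TZ$, truncated at level $CL$. The truncation leaves the empirical matrices unchanged w.o.p., and changes their means by $o(1)$. Both empirical matrices are therefore within $o_P(1)$ of their means, which are bounded in norm. With $M_w=\mathbb E[\Lambda''(V)(w^TZ)ZZ^T]$, we obtain
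$$u^T\Delta=w^T\xi-w^TE_1\Delta-\tfrac12\Delta^TM_w\Delta+o_P(\kappa). \tag{6.8}$$
Since $w^T\xi=O_P(n^{-1/2})$, the first part of (6.6) follows.

For the second part, write $\hat H-H=E_1+E_2$, where
$$E_2=\frac1n\sum_i\omega_iZ_iZ_i^T,\qquad \omega_i=\Lambda'(\hat\theta^TZ_i)-\Lambda'(V_i).$$
With $D=H^{-1}\Sigma_sH^{-1}$, the resolvent identity gives
$$nh_s-\lambda_sd=-\operatorname{tr}(DE_1)-\operatorname{tr}(DE_2)+O_P\big(\|E_1\|_F^2+\|E_2\|_F^2\big).$$
W.o.p. we have $\|E_1\|_F^2\le Ck\kappa$. Using $2\omega_i\omega_j\le\omega_i^2+\omega_j^2$ and $|\omega_i|\le|\Delta^TZ_i|$, we also have
$$\|E_2\|_F^2\le\frac1{n^2}\sum_i\omega_i^2\sum_j(Z_i^TZ_j)^2\le Ck\,P_n(\Delta^TZ)^2\le Ck\kappa.$$
The term $\operatorname{tr}(DE_1)$ is centered with variance $O(d^2/n)$. Finally,
$$\operatorname{tr}(DE_2)=\hat v^T\Delta+O_P(k\kappa),\qquad \hat v=P_n\big[\Lambda''(V)(Z^TDZ)Z\big].$$
Here $|\mathbb E\hat v|\le Cd$ and $\mathbb E|\hat v-\mathbb E\hat v|^2\le Cd^3/n$. The first part of (6.6), applied to $u=\mathbb E\hat v/d$, then gives $\hat v^T\Delta=O_P(k\kappa+kn^{-1/2})$. Dividing by $n$ proves (6.6).

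To prove (6.7), note that $\xi=\bar H\Delta$ with $\bar H=\int_0^1H_n(\theta^*+t\Delta)\,dt$. By Lemma 6.1, $\|\bar H-H\|\le CL\sqrt\kappa$ w.o.p., so
$$\Delta=H^{-1}\xi+o_P(\sqrt\kappa).$$
Under a correct model, $\xi$ has covariance $H/n$. Thus $\xi^TH^{-1}MH^{-1}\xi$ has mean $\operatorname{tr}(MH^{-1})/n$. Separating the off-diagonal and diagonal terms of the double sum over observations, its variance is $O(d/n^2+d^2/n^3)=o(\kappa^2)$. This proves the first part.

Given $Z_1,\dots,Z_n$, the matrix $E_1$ is fixed and $\xi$ is centered with covariance $H_n(\theta^*)/n$. Hence $w^TE_1H^{-1}\xi=O_P(\sqrt{\kappa/n})=o_P(\kappa)$. The second part now follows from (6.8), because $\operatorname{tr}(M_wH^{-1})=-2d\,u^Tb$. This identity also shows that $|b|\le C$. ∎

**Proof of Theorems 3.1 and 3.3.** Let $\eta_{sy}=\hat q_{sy}(\theta^*)-Q_{sy}(\theta^*)$. Lemma 6.2 and Taylor's formula give
$$\hat q_{sy}(\hat\theta)-Q_{sy}(\hat\theta)=\eta_{sy}+(y-\tfrac12)h_s\,\partial_1Q_{sy}(\hat\theta)+\frac{h_s^2}8\,\partial_1^2Q_{sy}(\hat\theta)+O_P(\kappa^3)+o_P(n^{-1/2}). \tag{6.9}$$
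By (A3), (6.6) and $|\Delta|^2=O_P(\kappa)$, both $Q_{sy}$ and $\partial_1Q_{sy}$ change by $O_P(\kappa+n^{-1/2})$ between $\theta^*$ and $\hat\theta$. So the right side of (6.9) equals
$$\eta_{sy}+(y-\tfrac12)\lambda_s\,\partial_1Q_{sy}\,\frac dn+O_P(\kappa^2)+o_P(n^{-1/2}). \tag{6.10}$$

Each index is a smooth function of the four $Q_{sy}$ and the two rates $\mathbb P(Y=1\mid S=s)$. By (A2), its derivatives are bounded near the value of this vector at $\theta^*$. The empirical and population vectors at $\hat\theta$ both lie within $O_P(\kappa+n^{-1/2})$ of that value. We may therefore linearize there, with an error $O_P(\kappa^2+1/n)$.

The $\eta_{sy}$ and the errors of the two empirical rates produce the Delta-method term of the nonrandom classifier $g_{\theta^*}$. Up to $o_P(n^{-1/2})$, this term is an average of bounded, centered, independent variables. Their variance is $\sigma^2$, $\sigma_A^2$ or $\sigma_U^2$, which is bounded away from zero by (A2), so Lindeberg's theorem applies.

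The deterministic terms in (6.10) produce the stated biases, and $\kappa^2\le d^2/n^2+o(n^{-1/2})$. All empirical cell frequencies differ from the cell probabilities at $\theta^*$ by $o_P(1)$, so the plug-in variances are consistent. The coverage formula follows, because distribution functions converging to $\Phi$ do so uniformly. ∎

For leave-one-out decisions, use the covariance argument of Lemma 6.2 with $\vartheta_{-J}=\hat\theta_{-J}$. The right side of (6.9) becomes $\eta_{sy}+o_P(n^{-1/2})$, and the mean value theorem gives the last claim of Section 3.

**Proof of Theorem 3.2.** For $t>0$, the increment of $Q_{s1}-Q_{s0}$ from $\theta^*$ to $\theta^*+te_1$ is
$$\mathbb E\big[(2\Lambda(V)-1)\mathbf 1\{-t<V\le0\}\mid S=s\big].$$
This is $O(t^2)$ by (6.5), so $G_s(\theta^*)=0$. By (A3) and (6.7),
$$G_s(\hat\theta)=\frac dn\Big(b^T\nabla G_s+\frac{\operatorname{tr}(H^{-1}\nabla^2G_s)}{2d}\Big)+o_P(\kappa)+O_P(n^{-1/2}).$$
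Summing (6.9) over $y$, the empirical selection rate of group $s$ equals
$$a_s(\hat\theta)+\eta_{s0}+\eta_{s1}+m_s\frac{d^2}{n^2}+o_P(\kappa^2+n^{-1/2}),$$
where $m_s=O(1)$. Apply the mean value theorem to $a_0/a_1$. Its gradient at the intermediate point differs from its gradient at $\theta^*$ by $o_P(1)$, which gives the result. ∎

**Proof of Proposition 4.1.** Assumption (A1) follows from Gaussian concentration. Once $\theta^*$ is identified, (A2) is immediate, and (A3) follows from the criterion of Section 2 applied to $X_1$. It remains to compute the limits of $B$, $A$ and $B_2$, since the positions of the intervals then follow from the theorems.

*Blind fit.* The function $t\mapsto\mathbb E[\log(1+e^{tX_1})-tYX_1]$ is strictly convex and coercive. By Gaussian integration by parts, its derivative at $0$ is
$$-\gamma\,\mathbb E\Lambda'(\gamma(N_1+\varepsilon))-\mu\,\mathbb E\big[\Lambda(\gamma(N_1+1))-\tfrac12\big]<0.$$
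So its minimizer $\gamma^*$ is positive. The other population likelihood equations hold at $V=\gamma^*X_1$, by independence and by the symmetry $(N,\varepsilon,Y)\mapsto(-N,-\varepsilon,1-Y)$. This identifies $\theta^*$.

Both $\lambda_s$ tend to $1/\mathbb E\Lambda'(V)$. With $\phi$ the standard normal density,
$$G_1=-G_0=\frac{\phi(\mu)}{\gamma^*}\Big[\Lambda(\gamma(1-\mu))-\tfrac12\Big].$$
This proves 1.

*Aware fit.* An invertible linear change of regressors does not alter the classifier, so we take $Z=(1,\varepsilon,N)$. Then $\theta^*=(0,\gamma,\gamma,0,\dots,0)$ and Theorem 3.2 applies. Put $\nu=\mathbb E\Lambda'(V)$ and $r=2s-1$. The matrix $H$ is block diagonal, with a fixed $3\times3$ block $H_3$ and the block $\nu I$. Thus $\lambda_s\to1/\nu$. Also
$$f_s(0)=\phi(1)/\gamma,\qquad f_s'(0)=r\phi(1)/\gamma^2.$$

The derivative $\partial_1Q_{s1}=f_s(0)/2$ is the same in both groups. On the other hand, $Q_{s1}=\mathbb E[\Lambda(V)\mathbf 1\{V>0\}\mid S=s]$ is strictly larger for $s=1$. So $A$ has a positive limit, which proves 3 since $B=0$.

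We now compute the three terms of $m_s$. First, $\partial_1^2a_s=-f_s'(0)$.

Second, for $j>3$ and $\tau\downarrow0$,
$$G_s(\theta^*+\tau e_j)=\int\big(\Lambda(v)-\tfrac12\big)f_s(v)\,\frac{\phi(v/\tau)}\tau\,dv=\frac{\tau^2}4f_s'(0)+O(\tau^4).$$
Hence $\partial_j^2G_s=f_s'(0)/2$, and $\operatorname{tr}(H^{-1}\nabla^2G_s)/(2d)\to f_s'(0)/(4\nu)$.

Third, $b$ is supported on the first three coordinates. Since $-\Lambda''/2=\Lambda'\cdot(\Lambda-\frac12)$, these coordinates converge to
$$\frac1\nu H_3^{-1}\,\mathbb E\big[\Lambda'(V)(\Lambda(V)-\tfrac12)(1,\varepsilon,N_1)^T\big]=\frac{(0,\gamma,\gamma)^T}{4\nu}+O(\gamma^3).$$
Here we used $\Lambda(v)-\frac12=v/4+O(|v|^3)$, and the limits $H_3\to I/4$ and $\nu\to1/4$ as $\gamma\to0$. For $\theta$ near $\theta^*$ and supported on these coordinates,
$$G_s(\theta)=\frac{\phi(x)}{\theta_3}\Big[\Lambda(\gamma(x+r))-\tfrac12\Big],\qquad x=-\frac{\theta_1+r\theta_2}{\theta_3}.$$
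Its gradient at $\theta^*$ is $-\frac14f_s(0)(1,r,-r)$, which is orthogonal to $(0,\gamma,\gamma)$. The limit of $b^T\nabla G_s$ is therefore $O(\gamma^2)$.

Altogether,
$$\lim_{n\to\infty}m_s=\frac{r\,\phi(1)}{8\nu^2\gamma^2}+O(\gamma^2).$$
For small $\gamma$, this is negative when $s=0$ and positive when $s=1$. So $B_2$ has a negative limit, which proves 2. ∎
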